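# Solving Nonsmooth Equations under Hidden Pseudo-Monotonicity: Optimal Evaluation Bounds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Descent methods for a system $H(x)=0$ in $\mathbb R^n$, such as a reformulated complementarity problem, can stall at a local minimum of the merit function. Billups showed that proximal perturbations overcome this when $H$ is Lipschitz and $\langle H(y),y-x^*\rangle\ge0$ for all $y$. We replace $y-x^*$ by $G(y)$, where $G$ is any $\kappa$-Lipschitz map that is open at unit rate. The map $G$ is unknown to the solver, and it need not be monotone, injective or a gradient. For continuous $H$, a new escape strategy then reaches $\|H(x)\|<\epsilon$ in finitely many evaluations. If $H$ is $L$-Lipschitz, and $\kappa$ and a bound $R$ on the distance to a zero of $G$ are given, it uses $O(\log^n(2+LR/\epsilon))$ evaluations for fixed $n$ and $\kappa$. This order is optimal for every fixed $n$ and $\kappa>1$, even among randomized algorithms that use generalized Jacobians. The results concern evaluation counts, and the constants grow rapidly with $n$.

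## 1 Introduction

Many complementarity solvers work with an equivalent nonsmooth system $H(x)=0$ and force a decrease of the merit function $\theta(x):=\frac12\|H(x)\|^2$ at every step. Such a solver can come to rest where $\theta$ is positive. Billups (1996), building on Billups & Ferris (1996), therefore placed it inside an outer algorithm that solves proximally perturbed equations until a better starting point appears. His main result (Theorem 5.2 there) is that $\theta$ falls below any tolerance in finitely many iterations, provided that $H$ is Lipschitz and has a zero $x^*$ with

$$\langle H(y),y-x^*\rangle\ge0\qquad\text{for all }y.\tag{1}$$

Condition (1), now usually called the Minty condition, has been studied intensively. Projection methods converge under (1) for continuous $H$ (Solodov & Svaiter 1999), and extragradient methods need $O(\epsilon^{-2})$ steps for Lipschitz $H$ (Dang & Lan 2015). Bounds polynomial in $1/\epsilon$ extend to a weak form of (1) (Diakonikolas, Daskalakis & Jordan 2021, Alacaoglu, Kim & Wright 2024). Anagnostides, Farina, Sandholm & Zhang (2025) gave an ellipsoid method for Lipschitz variational inequalities under the Minty condition that is polynomial in $n$ and $\log(1/\epsilon)$. They also treated a range of weak Minty problems, and Soleymani, Farina & Jaillet (2026) obtained a version for resolvents.

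These results compare $H$ with a map that is known up to the single vector $x^*$. Daskalakis, Farina & Zhang (2026), in the work closest to ours, allow an unknown monotone or separable comparison map from a given finite-dimensional space, and apply this to fixed points of contractions. Methods for hidden monotone problems allow a nonlinear change of variables but make use of it (Sakos, Vlatakis-Gkaragkounis, Mertikopoulos & Piliouras 2023). Polylogarithmic bounds are also known under coordinatewise monotonicity (Hollender, Lawrence & Segal-Halevi 2023). Without such structure, even planar Brouwer problems need on the order of $1/\epsilon$ evaluations (Hirsch, Papadimitriou & Vavasis 1989).

In this paper we assume only that $\langle H(y),G(y)\rangle\ge0$ for *some* Lipschitz map $G$ that is open at a linear rate. The solver cannot evaluate $G$, and the admissible maps form a nonconvex, infinite-dimensional family. Section 3 states this assumption. It also shows that the assumption covers the min-map reformulation of every solvable monotone Lipschitz complementarity problem, which (1) does not.

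Proximal perturbations can fail under the new assumption, so Section 4 replaces them with a recursive procedure. Section 5 combines this procedure with an inner descent algorithm and proves the main theorem. The method terminates for continuous $H$, and for Lipschitz $H$ in fixed dimension it uses $O(\log^n(1/\epsilon))$ evaluations. To our knowledge, no polylogarithmic bound was previously available for this class.

Section 6 shows that the exponent $n$ is optimal. On the narrower class (1), the ellipsoid bound is better than ours, and our lower bound shows that it cannot extend to the new class. We also show that for $n\ge3$ no deterministic polylogarithmic bound survives if the angle between $H$ and $G$ may exceed a right angle by a fixed amount.

Our notation is as follows. The norm $\|\cdot\|$ is Euclidean, $B(x,r)$ is a closed ball, and $P_U$ is the orthogonal projection onto a subspace $U$. Superscripts distinguish vectors and subscripts denote components. Logarithms are to base 2. An *$\alpha$-net* of a set is a finite subset that comes within $\alpha$ of each of its points. A ball or sphere of radius $r$ has an $\alpha$-net of at most $(1+2r/\alpha)^n$ points that contains any prescribed point of the set, and we always use nets within this bound. A point with $\|H(x)\|<\epsilon$, that is, $\theta(x)<\epsilon^2/2$, is an *$\epsilon$-solution*.

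## 2 Background

Let $\mathbf B=\prod_i[l_i,u_i]$ be a box, let $\pi_{\mathbf B}$ be the projection onto it, and let $f:\mathbb R^n\to\mathbb R^n$. The mixed complementarity problem $\mathrm{MCP}(f,\mathbf B)$ asks for $x\in\mathbf B$ with $\langle f(x),y-x\rangle\ge0$ for all $y\in\mathbf B$. Its solutions are the zeros of the min map

$$H(x):=x-\pi_{\mathbf B}(x-f(x)),\qquad H_i(x)=\operatorname{mid}(x_i-l_i,\;x_i-u_i,\;f_i(x)).\tag{2}$$

This is the reformulation implemented by Billups (1996). In his terminology, $H$ is *pseudo-monotone at a solution* when (1) holds at a zero $x^*$. The *weak Minty condition* with parameter $\tau\ge0$ replaces the right side of (1) by $-\tau\|H(y)\|^2$.

We use three known results.

**Theorem 2.1** (Grünbaum 1960) *A closed halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

**Theorem 2.2** (a case of the minimax theorem) *Let $W\subset\mathbb R^n$ be finite and nonempty, let $U$ be a subspace, and let $g\in\mathbb R^n$ and $s>0$. Then*

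$$\min_{t\in U,\ \|t\|\le s}\ \max_{w\in W}\ \langle w,g+t\rangle=\max_{w\in\operatorname{conv}W}\big(\langle w,g\rangle-s\|P_Uw\|\big).$$

**Theorem 2.3** (Hirsch et al. 1989, Chen & Deng 2008) *Let $Q=[-1,1]^2$. There are constants $L_1,\gamma_1>0$ such that the following holds for all small $\delta>0$. For every deterministic algorithm making at most $\gamma_1/\delta$ evaluations, some $L_1$-Lipschitz map $g:Q\to Q$ has $\|g(u)-u\|>\delta$ at every point that the algorithm evaluates.*

The last result is needed only for Proposition 6.2.

## 3 The Certification Strategy

We call the following property *hidden pseudo-monotonicity*.

**Assumption 3.1** *There are a constant $\kappa\ge1$ and a map $G:\mathbb R^n\to\mathbb R^n$ such that, for all $x,y$ and all $r\ge0$,*

- (A1) $\|G(x)-G(y)\|\le\kappa\|x-y\|$;
- (A2) $G(B(x,r))\supseteq B(G(x),r)$;
- (A3) $\langle H(y),G(y)\rangle\ge0$.

Up to scaling, maps with (A1) and (A2) are the Lipschitz quotient maps of Bates, Johnson, Lindenstrauss, Preiss & Schechtman (1999). Any bijection with $\|G(x)-G(y)\|\ge\|x-y\|$ satisfies (A2), but injectivity is not required.

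By (A2), $G$ has a zero $x^*$. If $H$ is continuous, every such point is a zero of $H$. Indeed, (A2) gives points $y^t\to x^*$ as $t\downarrow0$ with $G(y^t)=-tH(x^*)$. Then $\langle H(y^t),H(x^*)\rangle\le0$ by (A3), and we pass to the limit.

**Proposition 3.2** *Assumption 3.1 holds in each of the following cases.*

1. *$H$ is pseudo-monotone at a solution.*
2. *$H$ is $L$-Lipschitz and satisfies the weak Minty condition with $\tau L<1$.*
3. *$H$ is the min map (2) of a solvable MCP, where $f$ is monotone and Lipschitz on $\mathbb R^n$.*
4. *$H(y)=\lambda(y)P\hat H(\Psi(y))$, where $\hat H$ satisfies Assumption 3.1, $\lambda$ is a nonnegative function, $P$ is a nonsingular matrix, and $\Psi$ is a bi-Lipschitz bijection of $\mathbb R^n$.*

**Proof** In case 1, take $G(y)=y-x^*$. In case 2, take $G(y)=(y-x^*+\tau H(y))/(1-\tau L)$. This map is Lipschitz, does not decrease distances, and is bijective by the contraction principle.

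In case 3, let $x^*$ solve the MCP. Put $d=y-x^*$, $e=f(y)-f(x^*)$ and $G(y)=d+e$. Then $G$ is Lipschitz and strongly monotone with modulus 1, so it is a bijection that does not decrease distances. The point $p=y-H(y)$ is the projection of $y-f(y)$ onto $\mathbf B$, so $\langle H(y)-f(y),p-x^*\rangle\ge0$. Adding $\langle f(x^*),p-x^*\rangle\ge0$ gives $\langle H(y)-e,d-H(y)\rangle\ge0$. Hence

$$\langle H(y),G(y)\rangle\ge\|H(y)\|^2+\langle d,e\rangle\ge0.$$

In case 4, let $\hat G$ be a comparison map for $\hat H$, and take a large positive multiple of $P^{-\top}\hat G(\Psi(y))$. □

Two examples illustrate the gain. Let $\mathbf B=\mathbb R^2_+$ and $f(y)=(y_1+3y_2,\;y_2-3y_1)$. This problem is strongly monotone, and its only solution is $0$. At $y=(1,1)$ the min map equals $(1,-2)$, so (1) fails although case 3 applies.

Next let $n=1$ and $H(x)=-\operatorname{mid}(-1,1,x)$, which satisfies Assumption 3.1 with $G(x)=-x$. Newton's method breaks down at $x^0=2$. A proximal step with parameter $\lambda$ from any $x\ge2$, solved by Newton's method, leads to $x+1/\lambda$. The proximal perturbation strategy therefore never reduces $\theta$.

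Our strategy works instead with linear inequalities on the unknown values of $G$. Each evaluation of $H$ supplies one through (A3), and (A1) transfers it to nearby points. To show that $G$ is small at a point, we need an inequality that bounds it in each direction $-r$. We look for that inequality at a nearby point where $G\approx r$. Such a point exists by (A2), and we come close to it by trying every point of a net. This is a subproblem of the same kind, with one direction of $G$ prescribed. Once $n$ directions are prescribed, one evaluation suffices.

To make this precise, define

$$\Lambda:=52\kappa n^2,\qquad c_n:=1,\qquad c_m:=\frac{c_{m+1}^2}{1000\kappa^2\Lambda^2}\quad(0\le m<n).$$

**Definition 3.3** *A* trial of order $m\in\{0,\dots,n\}$ *is a triple $(x,s,A)$, where $x\in\mathbb R^n$, $s>0$, and $A=[g^1\cdots g^m]$ is an $n\times m$ matrix with $\|Ab\|\ge\Lambda s\|b\|$ for all $b$. The trial is* accurate *if there is $a\in\mathbb R^m$ with*

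$$\|G(x)-Aa\|\le s\qquad\text{and}\qquad|a_j-1|\le\frac m{4n}\quad\text{for all }j.$$

*A* certificate *for the trial is a vector $w$ with*

$$\|w\|\le1/s,\qquad\langle w,G(x)\rangle\ge-1,\qquad\langle w,g^j\rangle\ge c_m\ \text{ for some }j.\tag{3}$$

A trial of order 0 is accurate when $\|G(x)\|\le s$, and it has no certificate. We will construct a procedure that, on any accurate trial, produces either a certificate or an $\epsilon$-solution. At order 0 it must therefore produce an $\epsilon$-solution.

## 4 The Recursive Procedure

The procedure is given in Figure 1. As soon as any evaluation yields an $\epsilon$-solution, all active calls halt and that point is reported. We may thus write $h(y):=H(y)/\|H(y)\|$ at evaluated points.

---

**Figure 1: Certify$(x,s,A)$, for a trial of order $m$**

**Step 1** [Initialization] If $m=n$, set $w=h(x)/s$ and go to Step 7. Otherwise let $U$ be the orthogonal complement of the range of $A$, and set
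$$c=c_{m+1},\qquad E=241\kappa^2\Lambda^2/c,\qquad z=x,\qquad\Delta=3ns,\qquad W=\emptyset.$$

**Step 2** [Exit test] If some $\bar w\in\operatorname{conv}W$ and some $j$ satisfy $\langle\bar w,g^j\rangle-s\|P_U\bar w\|\ge c/2$, set $D=E+12n\kappa s\|\bar w\|$ and $w=\bar w/D$, and go to Step 7.

**Step 3** [Perturb the columns] For each $j$, let $t^j$ be the centroid of
$$T_j:=\{t\in U:\ \|t\|\le2s,\ \ \langle w,g^j+t\rangle\le c\ \text{ for all }w\in W\}.$$
Let $\tilde A$ be the matrix with columns $g^j+t^j$.

**Step 4** [Subproblems] Set $\rho=c\Delta/(20\kappa\Lambda)$ and $\sigma=\rho/(2\Lambda)$. Let $Y$ be a $(\sigma/\kappa)$-net of $B(z,2\Delta)$ containing $z$. Let $\mathcal R$ be a $(c\sigma/2)$-net of $\{r\in U:\|r\|=\rho\}$. For each $y\in Y$, add $h(y)/\sigma$ to $W$. For each $(y,r)\in Y\times\mathcal R$, call Certify$(y,\sigma,[\tilde A\ \ r])$ and add the returned vector, if any, to $W$.

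**Step 5** [Cut] If a vector $w$ just added has $\langle w,g^j+t^j\rangle\ge c$ for some $j$, go to Step 2.

**Step 6** [Recenter] If $\langle h(y),h(z)\rangle\ge1/2$ for all $y\in Y$, return nothing. Otherwise seek $z'\in Y$ such that, for every $r\in\mathcal R$, one of the calls $(y,r)$ just made with $\|y-z'\|\le2\rho$ returned a vector. If no such $z'$ exists, return nothing. If one does, replace $z$ by $z'$ and $\Delta$ by $\Delta/2$, and go to Step 2.

**Step 7** [Return] Return $w$ if $\langle w,g^j\rangle\ge c_m$ for some $j$. Otherwise return nothing.

---

Steps 3 and 5 are the classical center-of-gravity method. Step 2 combines cuts by duality, an idea also used in the "ellipsoid against hope" method of Papadimitriou & Roughgarden (2008) and in Anagnostides et al. (2025).

A *pass* begins each time Step 2 is entered. Since $\Delta$ is halved at each recentering, all centers and net points from a pass with data $(z,\Delta)$ onward lie in $B(z,4\Delta)$. In particular, all centers and net points of the call lie in $B(x,12ns)$. We also have

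$$\rho\le\min(s,\Delta),\qquad\sigma=\frac{c\Delta}{40\kappa\Lambda^2}\le\frac s{13}.\tag{4}$$

We first bound the work. This bound does not use Assumption 3.1.

**Proposition 4.1** *Let $(x,s,A)$ be a trial of order $m$. Let $\delta>0$ be such that $\|H(y)-H(y')\|\le\epsilon/2$ whenever $y,y'\in B(x,13ns)$ and $\|y-y'\|\le\delta$. Then* Certify$(x,s,A)$ *is well defined and ends after at most $C\log^{n-m}(2+s/\delta)$ evaluations, where $C$ depends only on $n$ and $\kappa$.*

**Proof** We use downward induction on $m$. For $m=n$ there is one evaluation, so let $m<n$.

First we check that the calls in Step 4 are made on trials. Write $\tilde A=A+T$ and $v=\tilde Ab+\beta r$. The vectors $Ab$ and $Tb+\beta r$ are orthogonal, and $\|Tb\|\le2s\sqrt m\|b\|\le\|Ab\|$. Hence

$$\rho|\beta|\le\|Tb+\beta r\|+\|Ab\|\le\sqrt2\|v\|,\qquad\rho\|b\|\le\|Ab\|\le\|v\|.$$

Thus $\|v\|\ge(\rho/2)\|(b,\beta)\|=\Lambda\sigma\|(b,\beta)\|$, as required. By (4), $B(y,13n\sigma)\subseteq B(x,13ns)$ for $y\in Y$. The induction hypothesis therefore applies to these calls with the same $\delta$.

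Put $\ell=\log(2+s/\delta)$. If $2\Delta\le\delta$, then $\|H(y)-H(z)\|\le\|H(z)\|/2$ for all $y\in Y$. This gives $\langle h(y),h(z)\rangle\ge1/2$, so no recentering occurs. Consequently $\Delta\ge\min(3ns,\delta/4)$ throughout, and there are $O(\ell)$ recenterings. Let $\sigma_0$ be the value of $\sigma$ corresponding to this lower bound on $\Delta$. A call with scale $\sigma$ can only return a vector of norm at most $1/\sigma$, so every $w\in W$ has $\|w\|\le1/\sigma_0$.

Suppose that the exit test fails. By Theorem 2.2, for each $j$ there is $t\in U$ with $\|t\|\le s$ and $\langle w,g^j+t\rangle<c/2$ for all $w\in W$. (If $W$ is empty, take $t=0$.) Hence $T_j$ contains a ball in $U$ of radius $c\sigma_0/2$, and its centroid is defined.

Now consider a cut in Step 5, made by a vector $w$ with index $j$. If $P_Uw=0$, the next exit test succeeds. Otherwise the next set $T_j$ lies in $\{t:\langle w,t\rangle\le\langle w,t^j\rangle\}$. By Theorem 2.1, its volume in $U$ is at most $1-1/e$ times the previous volume. The sets $T_j$ never grow, so the number of cuts is $O(\log(4s/(c\sigma_0)))=O(\ell)$.

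There are thus $O(\ell)$ passes. The sizes of $Y$ and $\mathcal R$ are bounded in terms of $n$ and $\kappa$, so each pass costs $O(\ell^{n-m-1})$ evaluations. □

The procedure cannot tell which of its subproblems are accurate. The next lemma shows that it does not need to.

**Lemma 4.2** *Under Assumption 3.1, every vector returned by* Certify *is a certificate for its trial, whether or not the trial is accurate.*

**Proof** The first condition in (3) holds by construction, and Step 7 checks the third. We prove the second by downward induction on $m$. For $m=n$ it follows from (A3).

Let $m<n$, and let $z$ be the center when the exit test succeeds. Take $w\in W$, added at a net point $y$ in a pass with parameters $\Delta$ and $\sigma$. By (A3) or by induction, $\langle w,G(y)\rangle\ge-1$. Also $\|w\|\le1/\sigma$ and $\|y-z\|\le6\Delta$. By (A1) and (4),

$$\langle w,G(z)\rangle\ge-1-6\kappa\Delta/\sigma=-1-240\kappa^2\Lambda^2/c\ge-E.$$

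The same bound holds for $\bar w\in\operatorname{conv}W$. Since $\|z-x\|\le12ns$, we obtain

$$\langle\bar w,G(x)\rangle\ge-E-12n\kappa s\|\bar w\|=-D.\tag{5}$$

Dividing by $D$ completes the proof. □

**Proposition 4.3** *Let $H$ be continuous and satisfy Assumption 3.1. On an accurate trial,* Certify *either finds an $\epsilon$-solution or returns a certificate.*

**Proof** The call ends by Proposition 4.1 and uniform continuity. Suppose that it finds no $\epsilon$-solution. By Lemma 4.2, it suffices to show that it returns a vector. We again use downward induction on $m$.

Let $S$ be the range of $A$, and define $a(y)\in\mathbb R^m$ by $P_SG(y)=Aa(y)$. Let $a$ be as in Definition 3.3. For $y\in B(x,12ns)$,

$$\Lambda s\|a(y)-a\|\le\|G(y)-Aa\|\le13n\kappa s,$$

and therefore

$$|a_j(y)-1|\le\frac{m+1}{4n}\le\frac12.\tag{6}$$

We need one elementary consequence. Let $\beta,K\ge0$, and suppose that $b\in\mathbb R^m$ has $b_j\le\beta$ for all $j$ and $\sum_ja_j(x)b_j\ge-K$. Since $|b_j|=2\max(b_j,0)-b_j$,

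$$\|b\|\le2\sum_ja_j(x)|b_j|\le6m\beta+2K.\tag{7}$$

*The case $m=n$.* Let $w=h(x)/s$ and $b=A^\top w$. Then $\|b\|\ge\Lambda$ and $\sum_ja_j(x)b_j=\langle w,G(x)\rangle\ge0$. If every $b_j$ were below 1, then (7) would give $\|b\|\le6n<\Lambda$. So $w$ is returned.

For $m<n$ we prove three claims.

*Claim 1. After every execution of Step 3, the vector $u:=G(z)-\tilde Aa(z)$ satisfies $\|u\|\le\Delta$.*

Note that $u\in U$. Before the first recentering, $u=P_UG(x)-\sum_ja_j(x)t^j$, so $\|u\|\le s+3ms\le3ns$.

Otherwise, let $\Delta',\rho',\sigma',\mathcal R'$ be the data of the pass in which the latest recentering took place, so that $\Delta=\Delta'/2$. Assume $u\ne0$, and choose $r\in\mathcal R'$ within $c\sigma'/2$ of $-\rho'u/\|u\|$. In that pass, a call $(y,r)$ with $\|y-z\|\le2\rho'$ returned a certificate $w$. Step 5 made no cut in that pass, so the last condition in (3) forces $\langle w,r\rangle\ge c$. As $\|w\|\le1/\sigma'$, it follows that $-\langle w,u\rangle\ge c\|u\|/(2\rho')$.

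On the other hand, $w\in W$ and each current $t^j$ lies in $T_j$. Hence

$$-\langle w,u\rangle=-\langle w,G(z)\rangle+\sum_ja_j(z)\langle w,g^j+t^j\rangle\le1+\frac{2\kappa\rho'}{\sigma'}+\frac{3mc}2\le5\kappa\Lambda.$$

Thus $\|u\|\le10\kappa\Lambda\rho'/c=\Delta'/2$, which proves the claim.

*Claim 2. The call does not end in Step 6.*

Consider a pass that reaches Step 6. By Claim 1 and (A2), there is $p\in B(z,\Delta)$ with $G(p)=\tilde Aa(z)$. For each $v$ with $\|v\|\le\Delta$, (A2) gives a point of $B(p,\|v\|)\subseteq B(z,2\Delta)$ at which $G$ equals $\tilde Aa(z)+v$. Let $y(v)\in Y$ be within $\sigma/\kappa$ of that point. Then

$$\|G(y(v))-\tilde Aa(z)-v\|\le\sigma,\qquad\|y(v)-y(0)\|\le\|v\|+2\sigma.\tag{8}$$

Take $y=y(-\Delta h(z))$. No cut was made, so $\langle h(y),g^j+t^j\rangle<c\sigma\le\sigma$ for all $j$. If $\langle h(y),h(z)\rangle\ge1/2$, then (4), (6) and (8) give

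$$\langle h(y),G(y)\rangle\le\tfrac32m\sigma-\tfrac12\Delta+\sigma<0,$$

contrary to (A3). So the first test in Step 6 does not end the call.

Next let $r\in\mathcal R$. By (6) and (8), the trial $(y(r),\sigma,[\tilde A\ \ r])$ of order $m+1$ is accurate, with coefficient vector $(a(z),1)$. By induction, its call returned a vector. Moreover $\|y(r)-y(0)\|\le\rho+2\sigma\le2\rho$. So $z'=y(0)$ meets the requirement of Step 6, and the claim follows.

*Claim 3. When the exit test succeeds, Step 7 returns $w$.*

Put $b=A^\top\bar w$ and $\beta=\max_jb_j$. The test gives $\beta\ge c/2$ and $s\|P_U\bar w\|\le\beta$. From (5) and $\|P_UG(x)\|\le s$,

$$\sum_ja_j(x)b_j=\langle\bar w,G(x)\rangle-\langle P_U\bar w,P_UG(x)\rangle\ge-D-\beta.$$

By (7), $\Lambda s\|P_S\bar w\|\le\|b\|\le6n\beta+2D$. Hence $s\|\bar w\|\le2\beta+2D/\Lambda$. Substituting this into the definition of $D$ gives $D\le E+24n\kappa\beta+D/2$. Since $\beta\ge c/2$,

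$$D\le2E+48n\kappa\beta\le\Big(\frac{964\kappa^2\Lambda^2}{c^2}+48n\kappa\Big)\beta\le\frac\beta{c_m}.$$

Thus $\max_j\langle w,g^j\rangle=\beta/D\ge c_m$, which proves the claim.

Claims 2 and 3 show that the call returns a vector. □

**Corollary 4.4** *Let $H$ be continuous and satisfy Assumption 3.1. If $\|G(x)\|\le s$, then the call of order 0 at $(x,s)$ finds an $\epsilon$-solution.*

**Proof** The trial is accurate and has no certificate. □

The dimension of the domain entered only through the size of $Y$. This section therefore applies equally to $H,G:\mathbb R^p\to\mathbb R^n$ with $p\ge n$. The constant $C$ then depends on $p$ as well, but the exponent is still the number $n$ of equations.

## 5 The Outer Algorithm

Fix $\mu\in(0,1)$ and a positive integer $M$. An *inner algorithm* is any method whose iterations each use at most $M$ evaluations, and either multiply $\theta$ by a factor of at most $\mu$ or report failure at the current point. When $H$ is semismooth, the damped Newton method in Billups (1996, Figure 1 and Proposition 4.1) is of this kind.

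Given a starting point $x^0$ and guesses $\kappa_0\ge1$ and $R_0>0$, define the *search* to be a sequence of calls of Certify of order 0 at $x^0$. For $i=0,1,2,\dots$, call $i$ uses $\kappa=2^i\kappa_0$ and $s=2^i\kappa_0R_0$. The outer algorithm in Figure 2 advances the search only when the inner algorithm fails.

---

**Figure 2: Outer Algorithm**

**Step 1** [Initialization] Choose $x^0$, $\epsilon>0$, $\kappa_0$ and $R_0$, and set $k=0$. In the steps below, stop as soon as an $\epsilon$-solution is evaluated.

**Step 2** [Descent] Run the inner algorithm from $x^k$ until it fails, say at $\tilde x$.

**Step 3** [Escape] Start the search, or resume it where it was suspended. When it evaluates a point $y$ with $\theta(y)\le\mu\theta(\tilde x)$, suspend it, set $x^{k+1}=y$, increase $k$ by one, and go to Step 2.

---

We can now prove the main result.

**Theorem 5.1** *Let $H:\mathbb R^n\to\mathbb R^n$ be continuous and satisfy Assumption 3.1.*

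1. *For any $x^0$, $\epsilon$, $\kappa_0$ and $R_0$, the outer algorithm finds an $\epsilon$-solution after finitely many evaluations.*
2. *If $H$ is locally Lipschitz, the number of evaluations is $O(\log^n(1/\epsilon))$ as $\epsilon\downarrow0$, with all other data fixed.*
3. *Suppose that $H$ is $L$-Lipschitz, that Assumption 3.1 holds with $\kappa=\kappa_0$, and that $G$ has a zero in $B(x^0,R_0)$. Then the number of evaluations is at most*
$$C\log^n(2+LR_0/\epsilon),$$
*where $C$ depends only on $n$, $\kappa_0$, $\mu$ and $M$.*

**Proof** Each successful inner iteration and each restart multiplies the current value of $\theta$ by at most $\mu$. That value stays at or above $\epsilon^2/2$ until the algorithm stops. Each inner run has at most one failed iteration. All executions of Step 2 together therefore use $O(\log(2+\|H(x^0)\|/\epsilon))$ evaluations, with a constant depending only on $\mu$ and $M$.

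Assumption 3.1 remains true when $\kappa$ is increased. So there is an index $i$, independent of $\epsilon$, for which Corollary 4.4 applies to call $i$ of the search. Every call ends by Proposition 4.1, since $H$ is uniformly continuous on balls. The search thus finds an $\epsilon$-solution no later than call $i$, unless the inner algorithm finds one first. This proves item 1.

For item 2, let $L'>0$ be a Lipschitz constant of $H$ on $B(x^0,13n2^i\kappa_0R_0)$. Apply Proposition 4.1 to calls $0,\dots,i$ with $\delta=\epsilon/(2L')$.

In item 3 we have $\|G(x^0)\|\le\kappa_0R_0$, so call 0 suffices, and we take $\delta=\epsilon/(2L)$. A zero of $G$ is a zero of $H$, so $\|H(x^0)\|\le LR_0$. Adding the costs of Steps 2 and 3 gives the bound. □

With $G(y)=y-x^*$, item 1 gives the guarantee of Billups (1996, Theorem 5.2) for the new outer algorithm. When the inner algorithm does not fail, the search is never started, so the speed of the inner algorithm is retained. Our estimate of $C$ is doubly exponential in $n$, and we make no claim that the search is practical as stated.

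## 6 Lower Bounds

We now show that the exponent in Theorem 5.1 cannot be reduced. In the next theorem, an evaluation at $y$ may reveal the germ of $H$ at $y$, and hence all generalized Jacobians there.

The construction forces $n$ nested binary searches. Nested searches also underlie the lower bounds for Tarski fixed points of Etessami, Papadimitriou, Rubinstein & Yannakakis (2020) and Chen, Gao, Li, Rubinstein & Yannakakis (2026).

**Theorem 6.1** *Fix $n\ge1$ and $\kappa>1$. There is $\gamma_0>0$ such that the following holds whenever $LR/\epsilon$ is sufficiently large. For every randomized algorithm making at most $\gamma_0\log^n(LR/\epsilon)$ evaluations, there is an $L$-Lipschitz map $H$ on which it outputs an $\epsilon$-solution with probability less than $1/2$. This map satisfies Assumption 3.1 with constant $\kappa$, and $G$ has a zero in $B(0,R)$.*

**Proof** Let $N$ be a large integer, and put

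$$b_i=N^{-(2i-2)},\qquad d_i=N^{-(2i-1)}\quad(1\le i\le n),\qquad\eta=d_n.$$

We first treat $L=L_0:=2n^{3/2}$, $R=1$ and $\epsilon=\eta$.

*The instances.* Choose $\gamma>0$ with $\gamma n\le1/2$ and $(1+\gamma n)/(1-\gamma n)\le\kappa$. For each $i$, assign independent values, uniform in $[0,\gamma b_i]$, to the nodes of the grid $b_i\mathbb Z^{i-1}$. Let $\varphi_i:\mathbb R^{i-1}\to\mathbb R$ be their multilinear interpolant. In particular, $\varphi_1$ is a single random number. Define

$$F_i(y)=y_i-\varphi_i(y_1,\dots,y_{i-1}).$$

The partial derivatives of each $\varphi_i$ are bounded by $\gamma$, so $F$ differs from the identity by a $\gamma n$-Lipschitz map. Hence $G=F/(1-\gamma n)$ satisfies (A1) and (A2). Its zero lies in $[0,\gamma]^n\subset B(0,1)$.

Let $\chi(t)=\operatorname{mid}(-\eta,\eta,t)$ and $\psi(t)=\operatorname{mid}(0,1,2-|t|/\eta)$, and set

$$H_i(y)=\chi(F_i(y))\prod_{j>i}\psi(F_j(y)).$$

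Then $H_iF_i\ge0$, which gives (A3). Each $F_j$ is 2-Lipschitz, so each $H_i$ is $2n$-Lipschitz and $H$ is $L_0$-Lipschitz. If $\|H(y)\|<\eta$, downward induction on $i$ shows that $|F_i(y)|<\eta$ for all $i$.

*A more informative oracle.* A *cell of level $i$* is a half-open cube of the grid $d_i\mathbb Z^i$. Let $q$ be its lowest corner, and let $\bar q$ consist of the first $i-1$ coordinates of $q$. The function $F_i$ depends only on the first $i$ coordinates, and on the closed cell it differs from $F_i(q)$ by at most $2d_i$.

A *probe* of the cell answers $+$ if $F_i(q)>4d_i$, answers $-$ if $F_i(q)<-4d_i$, and is a *hit* otherwise. A hit also reveals the values of $\varphi_i$ at all nodes within distance $2b_i$ of $\bar q$. Here and in the rest of the proof, distances are in the maximum norm.

To evaluate $H$ at $y$, probe the cells containing $(y_1,\dots,y_i)$ for $i=n,n-1,\dots,1$, and stop at the first probe that is not a hit. A hit at level $j$ determines $F_j$ near $y$. Any other answer at level $i$ determines the sign of $F_i$ and shows that $|F_i|>2\eta$ near $y$. The probes therefore determine $H$ near $y$. At an $\eta$-solution, all $n$ probes are hits.

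Count the output of the algorithm as an evaluation, and suppose that there are at most $T\le N/6$ evaluations in all. Repeated probes of a cell are not counted. Call a hit *fresh* if its $\bar q$ is farther than $3b_i$ from that of every earlier hit of the same level. Let $M_i$ be the number of probes at level $i$, and let $Z_i$ be the number of fresh hits there.

*Probes at one level require fresh hits at the next.* For $i\ge2$, we claim that

$$M_{i-1}\le2^nZ_i.\tag{9}$$

The point $\bar q$ of any hit of level $i$ is joined to that of a fresh hit by at most $T-1$ steps of length at most $3b_i$. A probe of level $i-1$ occurs only after a hit of level $i$, so its cell meets one of $Z_i$ cubes of side $6Tb_i\le d_{i-1}$. Each such cube meets at most $2^{i-1}$ cells of level $i-1$. This proves (9).

*Fresh hits are expensive.* Put $p=2^{n+2}/(\gamma N)$, and let $K$ be the largest integer with $3^K\le\sqrt N$. For each level $i$ and each integer $k\ge1$, we claim that

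$$\Pr\big[\text{the first }Kk\text{ probes of level }i\text{ include at least }k\text{ fresh hits}\big]\le(3^Kp)^k.\tag{10}$$

Condition on the random choices of the algorithm and on all $\varphi_j$ with $j\ne i$. Fix a string of $Kk$ answers. Simulate the algorithm with its level-$i$ answers read from this string, whether or not they are true, and reveal the true node values at each announced hit. Stop if the string is exhausted or the algorithm cannot continue.

In this simulation, the next probe depends only on node values already revealed. The other values therefore remain independent and uniform. At an announced fresh hit, $\varphi_i(\bar q)$ is a convex combination of unrevealed values, one of which has weight at least $2^{-(i-1)}$. Its conditional density is at most $2^{i-1}/(\gamma b_i)$. So the announcement is true with conditional probability at most $8d_i2^{i-1}/(\gamma b_i)\le p$, and the values then revealed decide whether it is true. The probability that $k$ fresh hits are announced, and that the first $k$ are all true, is thus at most $p^k$. The actual run agrees with the simulation for one of the $3^{Kk}$ strings, which proves (10).

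*Conclusion.* Since $3^Kp\to0$ as $N\to\infty$, the sum of the bounds (10) over all $i$ and $k$ is less than $1/2$ for large $N$. Suppose that none of these events occurs and that the algorithm succeeds. Then $Z_i\ge1$ and $M_i>KZ_i$ for every $i$. Together with (9), this gives

$$T\ge M_n>2^{-n^2}K^n.$$

Take $T=\lfloor2^{-n^2}K^n\rfloor$, which is at most $N/6$ for large $N$. The success probability is then below $1/2$ on average over the instances, and hence on some instance.

For general $L,R,\epsilon$, take $N=\lfloor(LR/(L_0\epsilon))^{1/(2n-1)}\rfloor$ and use the maps $(LR/L_0)H(y/R)$ and $RG(y/R)$. Then $K$ is of order $\log(LR/\epsilon)$, and the theorem follows. □

Theorems 5.1 and 6.1 show that, for fixed $n$ and $\kappa>1$, the evaluation complexity of the Lipschitz problems in our class is $\Theta(\log^n(LR/\epsilon))$. In particular, the class admits no bound that is polynomial jointly in $n$ and $\log(LR/\epsilon)$.

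Finally, we show that the right angle in (A3) cannot be widened, even when $G(y)=y-x^*$.

**Proposition 6.2** *There is an absolute constant $L_2$ with the following property. Fix $n\ge3$ and $\tau>0$, and consider the $L_2$-Lipschitz maps that have a zero $x^*\in B(0,1)$ with*

$$\langle H(y),y-x^*\rangle\ge-\tau\|H(y)\|\,\|y-x^*\|\qquad\text{for all }y.$$

*On this class, every deterministic algorithm that uses only values of $H$ needs $\Omega(\epsilon^{-1/2})$ evaluations to find an $\epsilon$-solution.*

**Proof** It suffices to treat $n=3$, since we may append the components $H_i(y)=y_i$ for $i>3$. Write $y=(u,t)\in\mathbb R^2\times\mathbb R$, and put $r=\sqrt\epsilon$ and $K=2/\tau$. Define $\chi$ and $\psi$ as above, with $\eta=\epsilon$. Given an $L_1$-Lipschitz map $g:Q\to Q$ and a number $t^*\in[-1,1]$, set

$$\lambda=\operatorname{mid}\big(0,1,|t-t^*|/r-K\big),\qquad v=u-r\lambda\,g(\pi_Q(u/r)),\qquad H(y)=\big(v,\ \psi(\|v\|)\chi(t-t^*)\big).$$

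This map is Lipschitz with an absolute constant, and it vanishes at $x^*=(0,t^*)$. Since $r\lambda\le|t-t^*|/K$,

$$\langle H(y),y-x^*\rangle\ge\langle v,u\rangle\ge-\sqrt2\,r\lambda\|v\|\ge-\tau\|H(y)\|\,\|y-x^*\|.$$

Run the algorithm for at most $T$ evaluations, counting its output as one. Answer each with $(u-rg(\pi_Q(u/r)),0)$, at the cost of one evaluation of $g$. Suppose that $T\le\gamma_1/(2r)$. By Theorem 2.3 with $\delta=2r$, and because $\pi_Q$ is nonexpansive, $g$ can be chosen so that every answer has norm greater than $2\epsilon$.

If also $T<1/((K+1)r)$, some $t^*\in[-1,1]$ is at distance at least $(K+1)r$ from the last coordinate of every evaluated point. For this $t^*$, all the answers are true values of $H$, and the algorithm has found no $\epsilon$-solution. □
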